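# Meta-Learning a Preconditioner in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods store a few vectors and converge at a polynomial rate. Cutting-plane methods converge geometrically but store a matrix. We show that the matrix can be replaced by a few meta-learned vectors, from which a full preconditioner is regenerated with gradient queries. The resulting randomised algorithm minimises semialgebraic convex functions on $\mathbb R^n$, such as maxima of polynomials or largest eigenvalues, with $\mathrm{poly}(n,\log(1/\varepsilon))$ queries and $n\cdot\mathrm{polylog}(n/\varepsilon)$ bits. For arbitrary Lipschitz convex functions it uses polynomially many queries and $n^{1+o(1)}$ bits whenever $\log(1/\varepsilon)=o(\log^2n/\log\log n)$. In these two settings, this answers the randomised form of a question of Woodworth and Srebro.

## 1 Introduction

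A meta-learned optimiser has two parts. The **learner** moves its parameters $x\in\mathbb R^n$ with an update rule $\varphi(x,w)$. The **meta-learner** adapts $w$ to the task. Flennerhag et al. (2023) analysed this scheme on a single smooth convex task, for rules that are affine in $w$. They obtained the rate $O(\lambda/T)$, and $O(\lambda/T^2)$ with optimism. The rule affects the constant $\lambda$ but not the exponent.

This cannot hold for every rule. If $w$ may be an $n\times n$ matrix, then the ellipsoid method is a meta-learner, and it converges geometrically. Practical meta-learners, however, keep only a few numbers per parameter. We ask whether a meta-learner of that size can match the ellipsoid method.

This is an open problem of Woodworth and Srebro (2019). Their Question 2 asks whether $\tilde O(n)$ bits and $\mathrm{poly}(n)$ queries suffice for Lipschitz convex optimisation when $1/\varepsilon$ is superpolynomial in $n$ and $\log(1/\varepsilon)=n^{o(1)}$. Published progress has mostly been negative. Subquadratic memory forces a superlinear number of queries (Marsden et al., 2022; Blanchard et al., 2023a; Chen and Peng, 2023), and $M$ bits force $\tilde\Omega(n^2/\sqrt M)$ queries (Menart et al., 2026). For feasibility with a time-varying separation oracle, nearly linear memory forces about $\varepsilon^{-2}$ queries (Blanchard, 2024). Recursive cutting planes (Blanchard et al., 2023b) improve on gradient descent at equal memory, but only for $\varepsilon\le e^{-\Omega(n\log n)}$.

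Our starting point is a remark of Blanchard (2024), made there as an obstacle to lower bounds: queries in a low-dimensional subspace can expose every facet of a cube. We turn this into a method of storage for general convex bodies. We combine it with linear algebra in linear space (Wiedemann, 1986; Liu et al., 2025) and a centroid method in the style of Bertsimas and Vempala (2004). The contributions are as follows.

1. We show that a few stored subspaces determine a nearly optimal preconditioner, provided local curvature can be measured (Section 5).
2. We deduce polynomial query complexity in nearly linear memory, at every accuracy, for semialgebraic objectives (Section 5).
3. We show how to measure curvature with no regularity assumption. This extends the result to all Lipschitz convex functions, over a range of superpolynomial accuracies (Section 6).

## 2 Meta-learning meets limited memory

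**Problem definition.** Let $f:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, with $n\ge2$ and $\varepsilon\le1/2$. We seek an $\varepsilon$-minimiser over the unit ball, with probability at least $2/3$. A query returns a value and a subgradient.

An algorithm keeps $M$ bits between queries and may compute freely. As in Marsden et al. (2022), a randomised algorithm is a distribution over deterministic ones. Equivalently, it has a read-only random *tape*. After a tiny random translation of $f$, all queries are almost surely points of differentiability, so repeated queries receive the same answer.

We say that $f$ has *complexity $D$* if, over every three-dimensional affine subspace, its graph is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The following have $D=\mathrm{poly}(m,n)$:

- maxima of $m$ polynomials of degree $m$;
- sums of $m$ hinge losses;
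- the largest eigenvalue of an affine $m\times m$ symmetric matrix;
- Lovász extensions.

Put $b=\log(nD/\varepsilon)$, with $D=1$ when no complexity bound is assumed.

**Algorithm.** A *preconditioner* for a norm $h$ is a matrix $T$ with $|x|/n^2\le h(Tx)\le|x|$.

> **Algorithm 1: the learner.** Let $K$ be the unit ball, $c=0$ and $\lambda=f(0)+2$. While $\lambda-f(c)>\varepsilon/(2n+1)$:
> 1. Let $g$ be the gauge of $K-c$. Meta-learn a preconditioner $T$ for the norm $g(u)+g(-u)$.
> 2. Set $\lambda\leftarrow(\lambda+f(c))/2$ and $K\leftarrow\{|x|\le1:f(x)\le\lambda\}$.
> 3. Move $c$ to an approximate centroid of $K$, found by a random walk preconditioned by $T$.
>
> Return $c$.

**Update rule.** The matrix $T$ is never stored. An array is *recomputable* if each entry can be produced from the stored bits and the tape, identically each time, with polynomially many queries and within the memory budget. The meta-parameters are the bits that make $T$ recomputable.

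## 3 Preconditioners from a few vectors: an overview

**Tame objectives.** The old preconditioner helps us find the next one. If it were also needed to recompute the next one, the cost would multiply at every update. We therefore use it only to choose a few vectors, and then discard it.

We draw these vectors from a Gibbs distribution. Each vector is then nearly Gaussian given the others. Its precision matrix is the curvature of $h$ averaged over the span of the others. Since the vector is also short in the norm $h$, this curvature must be large in most directions.

**Theorem 1 (informal).** *Semialgebraic convex functions can be minimised with polynomially many queries in nearly linear memory.*

**Rough objectives.** A general convex function may have a Hessian that fluctuates at every scale, so small finite differences do not reveal it. We first learn the directions responsible for the fluctuations, and then take differences along steps that are short in those directions. The fluctuations may be concentrated on thin walls, and searching for these costs additional memory.

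**Theorem 2 (informal).** *All Lipschitz convex functions can be minimised with polynomially many queries and $n^{1+o(1)}$ bits when $\log(1/\varepsilon)=o(\log^2n/\log\log n)$.*

The formal statements are Theorems 3 and 4.

## 4 Analysis preliminaries

**Conventions.** By adding dummy coordinates, we assume that $n$ is large and $b\le n$. We write $C$ for absolute constants, $\mathrm{poly}$ for $n^{O(1)}$, and *negligible* for $n^{-\omega(1)}$. The notation $A\ll B$ means that $B$ is a sufficiently large fixed power of $n$, chosen after $A$. We write $|a|_M^2=a^\top Ma$ and $\Delta_vF(x)=F(x+v)-F(x)$.

For a convex $1$-Lipschitz function $h$, let $y=\nabla h$. Let $\mathrm{osc}(x,r)$ be the diameter of the set of subgradients of $h$ on the ball $B(x,r)$.

**Linear algebra.** The following is a simple form of results in Liu et al. (2025).

**Lemma 1.** *If an $n\times n$ matrix with $\beta$-bit entries and condition number $2^{O(\beta)}$ is recomputable, then so are its inverse and, when it is positive definite, its Cholesky factor, to $O(\beta)$ bits. This takes $O(n(\beta+\log n))$ additional bits.*

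**Sampling.** We use the theorem of Applegate and Kannan (1991). Let $V$ be convex and $L$-Lipschitz on $[-L,L]^N$. A Metropolis walk on a grid, followed by a uniform choice within the final cell, samples the density proportional to $e^{-V}$ to total variation $\eta$ in $(NL/\eta)^{O(1)}$ steps. The walk stores one point. By coupling, it suffices to evaluate $V$ with inverse-polynomial error.

**Regular points.** A random point is *$L$-regular* if its density $q$ satisfies $\mathbb E|\nabla\log q|^2\le L^2$. Adding an independent vector preserves this property.

**Lemma 2.** *If $X$ is $L$-regular, then $\mathbb E\,\mathrm{osc}(X,r)\le CnLr$.*

**Lemma 3.** *Let $X$ be $L$-regular and let $u\sim N(0,I)$ be independent of it. Let $W$ take values in a Euclidean unit ball. Let $\mathsf AW(x)$ be the average of $W(x+t\ell u)$ over at least $\Lambda$ consecutive integers $t\in[-\Lambda,\Lambda]$. Then for every $v$,*
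$$\mathbb E|\Delta_{\ell v}\mathsf AW(X)|^2\le C(1+|v|)^2\big(1/\Lambda+n(L\Lambda\ell)^2\big).$$

Proofs: Appendix A.

**Precision.** Let $2^{-b'}$ be the smallest length scale used below. We keep $Cb'$ bits per number and argue in exact arithmetic. This is justified as follows.

1. To store a random vector, we store its grid cell and use a uniform point of that cell, read from the tape. Each stored vector is $2^{O(b')}$-regular given the past, so its law changes negligibly in total variation.
2. We compute only $\eta$-subgradients of $h$. By the Brøndsted–Rockafellar theorem, these lie within $\sqrt\eta+\mathrm{osc}(x,\sqrt\eta)$ of $y(x)$. The law of every evaluation point is at most $2^{O(b')}$ times a poly-regular law. By Lemma 2, all errors are below any prescribed $2^{-O(b')}$, except with any prescribed inverse-polynomial probability.
3. These errors, and those of Lemma 1, are amplified by at most $2^{O(b')}$. They do not accumulate, because each stage is analysed conditionally on the stored output of earlier stages.

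## 5 Analysis

We consider norms $h(u)=g(u)+g(-u)+\alpha|u|$, with $g$ as in Algorithm 1, that are within a factor $2^{O(b)}$ of the Euclidean norm.

A *meta-update* receives a recomputable preconditioner for $h$. With probability $1-n^{-8}$, it returns new meta-parameters from which alone a quadratic form $M$ is recomputable, with $h(a)^2/\mathrm{poly}\le a^\top Ma\le\mathrm{poly}\cdot h(a)^2$.

**Lemma 4.** *Given a meta-update that makes polynomially many queries, Algorithm 1 finds an $\varepsilon$-minimiser with polynomially many queries. Its memory is that of $O(1)$ meta-updates.*

From now on we use the coordinates of the given preconditioner. Thus $|x|/n^2\le h(x)\le|x|$, and $|y\cdot a|\le h(a)$. Vectors are still stored in the original coordinates, so the form $I$ is available during the update but not afterwards. A suitable multiple $\Gamma_0$ of the original Euclidean form is always available. It satisfies $\rho^{-2}I\preceq\Gamma_0\preceq I$, where $\rho=2^{O(b)}$ is a power of two exceeding all polynomial quantities below.

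**Definition 1.** Let $x_1,\dots,x_m$ be polynomially many recomputable random points. A *probe with error $1/L$* makes polynomially many queries and produces:

- a shift $\zeta$, independent of the points, with $\mathbb E|\zeta|\le1/L$;
- a deterministic scale $\ell_*\in[2^{-n^2},1/L]$;
- a recomputable form $0\prec\Gamma\preceq\mathrm{poly}\cdot I$ and recomputable bilinear forms $\hat H_j$.

It must have the following property. Let $v$ be any random vector that is independent of the probe's randomness, has $|v|\le L$ outside a negligible event, and given which each $x_j$ is $L$-regular. Then, with probability $1-1/L$, for all $j$,
$$\big|\hat H_j^\top v-\Delta_{\ell_*v}y(x_j+\zeta)/\ell_*\big|_{\Gamma^{-1}}\le\mathrm{poly}.\tag{1}$$
We say that $h$ *can be probed* if such a procedure exists for every $L=\mathrm{poly}$.

**Lemma 5.** *If $h$ can be probed, then for every $L=\mathrm{poly}$ we obtain recomputable symmetric forms $P_j$ such that, for $v$ as above and with probability $1-1/L$, for all $j$,*
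$$-I/L\preceq P_j\preceq\mathrm{poly}\cdot I,\qquad\big|\Delta_{\ell_*v}y(x_j+\zeta)/\ell_*\big|_{(P_j+2I/L)^{-1}}\le1/L.$$

Set $k=\lceil\log n\rceil^{100}$, $\kappa=n^{-300}$ and $R_0=\lceil120\log n/\log k\rceil$. Choose $1/\kappa\ll\Lambda\ll1/\delta\ll m\ll L$, with $\delta/\ell_*$ a power of two.

> **Algorithm 2: the meta-update.** For $i=0,\dots,R_0-1$:
> 1. Let $M_i=k^{2i}(\kappa I+\sum_{l<i}Y_l)$ and $\Sigma_i=M_i^{-1}+\kappa I$.
> 2. Let $F(U)=\mathbb E\,h(U\theta)$, where $\theta\sim N(0,I_k)$. Sample $U\in\mathbb R^{n\times k}$ from the law proportional to $e^{-F}N(0,\Sigma_i)^{\otimes k}$. Write $U=(U',v)$, store $U'$ and discard the last column $v$.
> 3. Read $\theta_1,\dots,\theta_m\sim N(0,I_{k-1})$ from the tape. Apply Lemma 5 to $x_j=U'\theta_j$, and put $X_j=x_j+\zeta$.
> 4. Store $u\sim N(0,I)$. With $\ell$ ranging over $\ell_*,2\ell_*,4\ell_*,\dots,\delta/2$, define
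> $$Y_i=\sum_j\Big(P_j+\frac2LI+L\,y(X_j)^{\otimes2}+L\sum_\ell\sum_{t=1}^\Lambda\big(\Delta_{t\ell u}y(X_j)/\ell\big)^{\otimes2}\Big).$$
>
> Return $M=\sum_iY_i-(2mR_0/L)I$.

We measure progress by how well a Gaussian fits inside the unit ball of $h$:
$$\mathcal Z(\Sigma)=-\log\mathbb E_{N(0,\Sigma)}e^{-h}=\inf_\mu\big\{\mathbb E_\mu h+\mathrm{KL}(\mu\,\|\,N(0,\Sigma))\big\}.$$
The next two lemmas are conditional on earlier rounds. The first says that $Y_i$ predicts how the gradient changes along the discarded column.

**Lemma 6.** *For a uniform index $j$, $\ \mathbb E\,|\Delta_{\delta v}y(X_j)/\delta|_{(\kappa I+Y_i)^{-1}}^{3/2}\le n^{-30}$.*

**Lemma 7.** $\mathbb E\,\mathcal Z(\Sigma_{i+1})\le k^{-1/10}\mathcal Z(\Sigma_i)+n^{-10}$.

The proof of Lemma 7 removes one column, as in the cavity method. It controls nonlinear terms with the analyticity argument behind Pisier's (1982) work on $K$-convexity.

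**Corollary 1.** *If $h$ can be probed, then Algorithm 2 is a meta-update. It uses $nb'b^{O(1)}$ bits in addition to its $R_0$ probes.*

*Proof.* Taking $\mu=N(0,I)$ gives $\mathcal Z(\Sigma_0)\le n^2$. By Lemma 7, $\mathbb E\,\mathcal Z(\Sigma_{R_0})\le3n^{-10}$. If $\mathcal Z(\Sigma)\le1/10$, then $h(x)\ge|x|/n^2$ forces $\Sigma\preceq n^4I$. Since $k^{2R_0}\le n^{241}$, we obtain $M\succeq n^{-246}I$. Lemmas 2 and 5 give $M\preceq\mathrm{poly}\cdot I$. Including sampling errors, the failure probability is below $n^{-8}$.

The terms involving $I$ cancel in $M$, so recomputing $M$ does not require the old preconditioner. Step 2 is implemented by the grid walk, Monte Carlo evaluation of $F$, and Lemma 1. ∎

**Lemma 8.** *If $f$ has complexity $D$, then $h$ can be probed with $b'=O(b)$ and $O(nb)$ bits.*

Proofs of Lemmas 4–8: Appendix B. Together with Corollary 1, they give the first main result.

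**Theorem 3.** *There is an absolute constant $C$ such that a randomised algorithm finds an $\varepsilon$-minimiser of every $1$-Lipschitz convex function of complexity $D$, using*
$$\big(n\log(nD/\varepsilon)\big)^C\text{ queries}\qquad\text{and}\qquad n\log^C(nD/\varepsilon)\text{ bits}.$$

## 6 Meta-learning meets roughness

We now drop the complexity assumption.

**Theorem 4.** *Let $P=2+\log(1/\varepsilon)/\log n$. There is an absolute constant $C$ such that a randomised algorithm finds an $\varepsilon$-minimiser of every $1$-Lipschitz convex function, using*
$$\big(n\log(n/\varepsilon)\big)^C\text{ queries}\qquad\text{and}\qquad n\log^C(n/\varepsilon)\,P^{CP}\text{ bits}.$$

The memory is $\tilde O(n)$ for $P\le\log\log n/\log\log\log n$. It is $n^{1+o(1)}$ for $P=o(\log n/\log\log n)$.

We may assume $P\log P\le c\log n$ for a small constant $c$. Otherwise the budget covers the centre-of-mass method, which uses $O(n^2b^2)$ bits and $O(nb)$ queries (Woodworth and Srebro, 2019). In particular, $b\le\log^2n$. By Lemma 4 and Corollary 1, it remains to construct a probe.

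Let $\zeta=\zeta_1+\dots+\zeta_{Z+1}$, where the $\zeta_t$ are independent with densities proportional to $\exp(-\rho^t|x|)$. The number $Z=b^{O(1)}P^{O(P)}$ is fixed by the recursion in Appendix C. Put $s=\rho^{-Z-7}$ and $X=x_j+\zeta$, with $j$ uniform.

The algorithm uses $\zeta_1,\zeta_2,\dots$ in order, and so zooms in on $X$. It uses $\zeta_{Z+1}$ only at the end. This gives the following *shift property*: conditionally on everything except $\zeta_{Z+1}$, translating $X$ by at most $\rho^5s$ changes its density by at most a factor $2$.

**Lemma 9.** *Let $s\le\ell\le\rho^4s$, let $w,w'\sim N(0,\ell^2I)$ be independent, and put $\chi=\Delta_w\Delta_{w'}h/\ell$. For every $p=1/\mathrm{poly}$ there is a procedure, called a run, that uses polynomially many queries and $nb^{O(1)}P^{O(P)}$ bits, and returns a recomputable form $\Gamma_0\preceq\Gamma\preceq\mathrm{poly}\cdot I$. Every $z$ with $|z|_\Gamma\le2s$ that is chosen independently of $\zeta_{Z+1}$ satisfies*
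$$\Pr\big(|\Delta_z\chi(X)|>\mathrm{poly}\cdot s\big)\le p.$$

A run handles only its own directions $w,w'$. The next lemma transfers the guarantee from stored runs to fresh ones.

**Lemma 10.** *Let $\Gamma^{(1)},\dots,\Gamma^{(k^3)},\Gamma'_1,\dots,\Gamma'_J$ be i.i.d. bounded random forms, each at least $\Gamma_0$. Except with probability $n(2e/k)^{J/2}$ plus a negligible term, every $z$ with $|z|_{\sum_i\Gamma^{(i)}}\le s$ is a sum $z_1+\dots+z_J$ with $|z_l|_{\Gamma'_l}\le2s$.*

The probe performs $k^3$ independent runs at each dyadic scale $\ell\in[s,\rho^4s]$. All runs use the same shifts $\zeta_t$. Let $\Gamma$ be the sum of their outputs. Take a $\Gamma$-orthogonal basis $z^1,\dots,z^n$ with $|z^i|_\Gamma=s$, and define
$$\hat H_jz^i=\Delta_{z^i}y(x_j+\zeta).\tag{2}$$

**Lemma 11.** *For every $L=\mathrm{poly}$ and sufficiently small $p=1/\mathrm{poly}$, this is a probe with error $1/L$ and scale $\ell_*=\rho^2s$.*

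Proofs of Lemmas 9–11: Appendix C. There are $b^{O(1)}$ runs and $b'=O(Zb)$, so Theorem 4 follows.

## 7 Conclusion

A meta-learner of nearly linear size can change the rate of convergence, because a few well-chosen vectors let it recover a full preconditioner from the oracle.

Two parts of the question of Woodworth and Srebro are not settled here: deterministic algorithms, and general objectives beyond the range of Theorem 4. The exponents are also very large, so these results concern complexity and do not yield a practical method.

## References

- Applegate and Kannan (1991). Sampling and integration of near log-concave functions. STOC.
- Basu, Pollack and Roy (2006). *Algorithms in Real Algebraic Geometry.*
- Bertsimas and Vempala (2004). Solving convex programs by random walks. JACM.
- Blanchard (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.
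- Blanchard, Zhang and Jaillet (2023a). Quadratic memory is necessary for optimal query complexity in convex optimization. COLT.
- Blanchard, Zhang and Jaillet (2023b). Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys.
- Chen and Peng (2023). Memory-query tradeoffs for randomized convex optimization. FOCS.
- Flennerhag, Zahavy, O'Donoghue, van Hasselt, György and Singh (2023). Optimistic meta-gradients. arXiv:2301.03236.
- Kannan, Lovász and Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom.
- Liu, Nguyen and Yang (2025). Numerical linear algebra in linear space. arXiv:2507.02433.
- Marsden, Sharan, Sidford and Valiant (2022). Efficient convex optimization requires superlinear memory. COLT.
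- Menart, Nikolov and Shamir (2026). Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.
- Pisier (1982). Holomorphic semi-groups and the geometry of Banach spaces. Ann. Math.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Wiedemann (1986). Solving sparse linear equations over finite fields. IEEE Trans. Inf. Theory.
- Woodworth and Srebro (2019). Open problem: the oracle complexity of convex optimization with limited memory. COLT.

## Appendix A: Proofs for Section 4

**Lemma 1.** The required entries are ratios of minors, up to square roots. It therefore suffices to compute the determinant of an integer matrix $A$. Modulo a prime larger than $n$, compute $\operatorname{tr}A^j$ for $j\le n$ by repeatedly multiplying each basis vector by $A$. Newton's identities give the determinant modulo that prime. Accumulate the residues over polynomially many primes by Chinese remaindering. The result has $O(n(\beta+\log n))$ bits. ∎

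**Lemma 2.** Put $\phi(u)=h(x+ru)+h(x-ru)-2h(x)\ge0$. Let $a$ be a subgradient at a point of $B(x,r)$, minus $y(x)$. The subgradient inequalities give $\phi(u)\ge r(a\cdot u-|a|)$. For Gaussian $u$, it follows that $r\,\mathrm{osc}(x,r)\le C\,\mathbb E_u\phi$. Averaging $\phi$ over $x$ gives
$$\int\Delta_{ru}h(x)\,\big(q(x)-q(x+ru)\big)\,dx\le Lr^2|u|^2.\qquad∎$$

**Lemma 3.** Regularity gives $\|\Delta_z\sqrt q\|_2\le L|z|/2$. Hence $\sqrt q\,\Delta_{\ell v}\mathsf AW$ is within $CL\ell(\Lambda|u|+|v|)$ of $\Delta_{\ell v}\mathsf A(\sqrt qW)$ in $L^2$.

At frequency $\xi$, put $t=\min(1,\ell|\xi|)$. The squared multiplier of $\Delta_{\ell v}$ is at most $4(1+|v|)^2t^2$. The expected squared multiplier of $\mathsf A$ is the average of $e^{-(i-j)^2\ell^2|\xi|^2/2}$ over pairs of indices, which is at most $C/(\Lambda t)$. Plancherel's theorem finishes the proof. ∎

## Appendix B: Proofs for Section 5

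### Lemma 4

*The oracle.* Bisection along the ray $c+tu$ finds a point $p$ just outside $K$. Let $a=p$ if $|p|>1$, and let $a$ be the subgradient of $f$ at $p$ otherwise. Then $a/(a\cdot(p-c))$ is an approximate subgradient of $g$ at $u$.

*The outer loop.* The centroid satisfies $-(K-c)\subseteq n(K-c)$. We maintain this inclusion with $2n$ in place of $n$. By convexity, it implies $\lambda-f^*\le(2n+1)(\lambda-f(c))$, where $f^*$ is the minimum over the ball. So the output is correct, and there are $O(nb)$ iterations.

While the loop continues, $K$ contains a ball of radius $\varepsilon/(6n)$. The norm in step 1 is therefore within $2^{O(b)}$ of the Euclidean norm. The new body contains $c+(K-c)/2$, so its inner and outer radii in the coordinates $T$ have polynomial ratio. The grid walk, with a steep penalty outside the body, then estimates its centroid well enough to restore the inclusion.

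*The preconditioner.* Start with $\alpha=2^{O(b)}$ so large that a scalar is a preconditioner for $h$. Halve $\alpha$ repeatedly, and set it to zero after $O(b)$ steps. Each step changes $h$ by at most a factor $2$.

Before each step, run a meta-update. In the coordinates given by $M$, draw polynomially many nearly uniform points of $\{h\le1\}$, using a fixed part of the tape. Their second-moment matrix is recomputable and is within a factor $2$ of the covariance. A symmetric body with identity covariance lies between the balls of radii $1$ and $n+1$ (Kannan et al., 1995). Lemma 1 thus gives distortion $O(n)$, and hence a preconditioner for the next norm.

This preconditioner depends only on the new meta-parameters, through a constant number of nested polynomial procedures. The old meta-parameters can be erased. A union bound over the $O(nb^2)$ updates completes the proof. ∎

### Lemma 5

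Use a probe with error $1/L'$, where $L'$ is chosen below. Fix $j$ and write $V^w=\Delta_{\ell_*w}y(x_j+\zeta)/\ell_*$ for $w\sim N(0,I)$.

The matrix $H=\mathbb E_wV^ww^\top$ is the Hessian of a Gaussian smoothing of $h$, so $H\succeq0$. Apply Lemma 2 at dyadic radii. With probability $1-1/(4mL)$, it gives $\mathbb E_w|V^w|^2\le L_1^2$, for a polynomial $L_1$ independent of $L'$.

Let $A$ be the bound in (1), and apply (1) to $w$. With probability $1-L'^{-1/2}$, all $w$ outside a set of measure $L'^{-1/2}$ satisfy
$$|\hat Ha\cdot w-a\cdot V^w|\le A|a|_\Gamma\quad\text{for every }a.$$
This first gives $|\hat Ha|\le C(A|a|_\Gamma+L_1|a|)$. Now multiply the difference by $w$ and take expectations, using Hölder's inequality on the exceptional set. We get
$$|\hat Ha-Ha|\le CA|a|_\Gamma+\eta|a|,\qquad\eta=CL_1L'^{-1/8}.$$
Consequently,
$$a^\top\hat Ha\ge|a|_H^2-2\eta|a|^2-(CA)^2|a|^2_\Gamma/\eta.$$
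Applying (1) to $v$ also gives
$$|a\cdot V^v|\le L\big(\sqrt{L_1}\,|a|_H+CA|a|_\Gamma+\eta|a|\big).$$
Set $P_j=L_2\big((\hat H+\hat H^\top)/2+L_3\Gamma\big)$, where $LL_1\ll L_2\ll L'$ and $A/\eta\ll L_3$. The last two displays give both claims. ∎

In analysing Algorithm 2, we replace any $P_j$ that violates the matrix bounds by zero and count this as a failure. The replacement does not depend on $v$.

### Slices

The law of $U$ is invariant under right rotations. It is symmetric and strongly log-concave, so $|v|\le n^{152}$ outside a negligible event.

Given $v$, integration by parts bounds the Fisher information of $U'$ by $Ck(1+n/\kappa)$. This uses $\Sigma_i\succeq\kappa I$ and the fact that $F$ is $\sqrt k$-Lipschitz. Hence each $x_j$ is $L_0$-regular given $v$, where $L_0$ is a polynomial independent of $\Lambda,\delta,m,L$.

Let $W$ take values in a Euclidean unit ball and be independent of $U$. Expand its slice average in orthonormal Hermite polynomials:
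$$g(c)=\mathbb E_{\theta'}W(U'\theta'+cv)=\sum_jg_jH_j(c).$$
We claim that
$$\mathbb E|g_j|^2\le\lambda_j,\qquad\lambda_j^2\le\min\{(2j/k)^j,\,Cj^{-40}\}\quad(j\ge1).\tag{3}$$

By rotation invariance, $g_j$ has the law of $\mathbb E_\theta W(U\theta)H_j(\theta\cdot e)$, for an independent uniform unit vector $e$. The second-moment operator of the random function $H_j(\theta\cdot e)$ has squared Hilbert–Schmidt norm
$$\lambda_j^2=\mathbb E(e\cdot e')^{2j}=\prod_{l<j}\frac{2l+1}{k+2l}.$$
This proves (3). The $H_j$ are uniformly bounded on $[-1,1]$, and $H_j'=\sqrt jH_{j-1}$. Therefore
$$\mathbb E\sup_{|c|\le1}\big(|g'(c)|^2+|g''(c)|^2\big)\le C.\tag{4}$$
The expansion holds almost surely at each fixed $c$, since regularity makes the slice average continuous in mean.

### Lemma 6

Write $X=X_j$, $V_\ell=\Delta_{\ell v}y/\ell$ and $N(\cdot)=|\cdot|_{(\kappa I+Y_i)^{-1}}$. Choose
$$L_0/\kappa\ll1/\eta\ll L_1\ll\Lambda\ll L_2\ll1/\delta.$$
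For a matrix function $W$, let $\bar W(c)$ be the average of $W(X_j+cv)$ over $j$.

First take $W=yy^\top$. By (4) and $m\ge\delta^{-4}$,
$$\mathbb E\|\bar W(\delta)+\bar W(-\delta)-2\bar W(0)\|_F\le C\delta^2.$$
Since $Y_i\succeq L\bar W(0)$, we have $\operatorname{tr}((\kappa I+Y_i)^{-1}\bar W(0))\le n/L$. So both $N(y(X))^2$ and $N(y(X+\delta v))^2$ have mean at most $Cn\delta^2/\kappa$. Thus
$$\mathbb E\,N(V_\delta(X))^2\le Cn/\kappa.\tag{5}$$

Next take $W=GG^\top1\{|G|\le L_2\}$, where $G=\Delta_{t\ell u}y/\ell$. By (4), $\mathbb E\|\bar W(c)-\bar W(0)\|_F\le CL_2^2\delta$ for $|c|\le\delta$. Use the same trace bound, and Lemma 2 for the truncation. For each such $c$, this gives
$$\Pr\big(N(G(X+cv))>\Lambda^{-2}\big)\le\Lambda^{-2}.\tag{6}$$

Call a random vector *small* if its norm $N$ is $O(\eta)$ with probability $1-O(\eta)$. Let $\tilde V=V_\ell1\{|V_\ell|\le L_1\}$. For $x\in\{X,X+\ell v\}$, let $1_t$ indicate that $|V_\ell(x+t\ell u)|\le L_1$. Averaging over $t=1,\dots,\Lambda$,
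$$V_\ell(x)-\mathsf A\tilde V(x)=V_\ell(x)\operatorname{avg}_t(1-1_t)-\operatorname{avg}_t\big(1_t\,\Delta_{\ell v}\Delta_{t\ell u}y(x)/\ell\big).$$
The first term is small by Lemma 2. The second is small by (6) with $c=0,\ell,2\ell$. Lemma 3 shows that $\Delta_{\ell v}\mathsf A\tilde V(X)$ is small. Hence so is
$$V_{2\ell}(X)-V_\ell(X)=\tfrac12\Delta_{\ell v}V_\ell(X).$$

By Lemma 5, $V_{\ell_*}(X)$ is small. Summing over at most $n^2$ scales gives $N(V_\delta(X))=O(n^2\eta)$ with probability $1-O(n^2\eta)$. Hölder's inequality and (5) finish the proof. ∎

### Lemma 7

Write $\mathcal Z=\mathcal Z(\Sigma_i)$. The function $F(U)$ is at most the sum of the norms $h$ of the columns of $U$. The Gibbs variational principle therefore gives $\mathbb EF(U)\le k\mathcal Z$. By rotation invariance, $\mathbb Eh(v)\le2\sqrt k\,\mathcal Z$.

Let $\Pi=M_{i+1}/k^2$. Then $\Pi\succeq\Sigma_i^{-1}$ and $\Pi\succeq\kappa I+Y_i$. Condition on $U'$, on the randomness used to build $Y_i$, and on an observation of $(\Pi-\Sigma_i^{-1})^{1/2}v$ with standard Gaussian noise. The conditional density of $v$ is proportional to $\exp(-F-|v|_\Pi^2/2+\text{a linear term})$.

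Let $a$ be $v$ minus its conditional mean. Then $\mathbb Eh(a)\le4\sqrt k\,\mathcal Z$. Integration by parts gives
$$d:=n-\mathbb E|a|_\Pi^2=\mathbb E\,a\cdot\nabla_vF.$$

*Step 1: it suffices to bound $d$.* Caffarelli (2000) showed that a log-concave perturbation of the standard Gaussian is its image under the gradient $\mathcal T$ of a convex function, with $0\preceq\nabla\mathcal T\preceq I$. Apply this conditionally to $\Pi^{1/2}a$. It gives $\mathbb E|a|_\Pi^3\le(Cn)^{3/2}$. By the Gaussian Poincaré inequality,
$$\mathbb E\operatorname{tr}\nabla\mathcal T\ge\mathbb E\|\nabla\mathcal T\|_F^2\ge n-d.$$
Put $\mathcal T_t=(1-t)\mathcal T+t\,\mathrm{Id}$ with $t=n^{-200}$. The expected relative entropy of its image is
$$\mathbb E\Big[\tfrac12(|\mathcal T_t|^2-n)-\log\det\nabla\mathcal T_t\Big]\le\log(1/t)\,\mathbb E\operatorname{tr}(I-\nabla\mathcal T)\le d\log(1/t).$$
Use the law of $\Pi^{-1/2}\mathcal T_t/k$ in the definition of $\mathcal Z(M_{i+1}^{-1})$. Adding $\kappa I$ to the covariance costs at most $\sqrt{\kappa n}$. Thus
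$$\mathbb E\,\mathcal Z(\Sigma_{i+1})\le4\mathcal Z/\sqrt k+200\,d\log n+n^{-40}.\tag{7}$$

*Step 2: the slice average is nearly linear.* Take $W=y$ in (3), so that $g_1=\nabla_vF$. Put $\beta_j=\mathbb E\,a\cdot g_j$. Then $\beta_1=d$ and $|\beta_j|\le n^{151}\sqrt{\lambda_j}$. The function
$$\psi(r)=\mathbb E\,a\cdot y(U\theta+rv)=\sum_j\beta_jr^j/\sqrt{j!}$$
is bounded by $\mathbb Eh(a)$ on the real line.

For $|r|\le k^{1/4}/4$, its $j$th term is at most $n^{151}2^{-j}$, by (3). Truncation at degree $Q=\lceil300\log_2n\rceil$ therefore has error at most $n^{-149}$.

By V. A. Markov's inequality, a polynomial of degree $Q$ bounded by $1$ on $[-1,1]$ has $j$th coefficient at most $Q^j/j!$ in absolute value. Hence, for $j\le Q$,
$$|\beta_j|\le\big(\mathbb Eh(a)+n^{-149}\big)(4Qk^{-1/4})^j/\sqrt{j!}.$$
By (3), the terms with $j>Q$ contribute negligibly. It follows that
$$\sum_{j\ge3}\sqrt j\,|\beta_j|\le CQ^3k^{-1/4}\mathcal Z+n^{-40}.$$

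*Step 3: conclusion.* Since $H_2'(0)=0$ and $|H_j'(0)|\le\sqrt j$, the last sum bounds $|d-\mathbb E\,a\cdot g'(0)|$. By (4), Lemma 2 and $1/\delta\ll m\ll L$, the vector $g'(0)$ is within $n^{-200}$ in $L^2$ of the average of $\Delta_{\delta v}y(X_j)/\delta$ over $j$. Hölder's inequality and Lemma 6 now give $|\mathbb E\,a\cdot g'(0)|\le n^{-19}$. Substituting into (7) proves the lemma. ∎

### Lemma 8

Take $\zeta=0$ and $\Gamma=\Gamma_0$. Define $\hat H_j$ by (2), with a small scale $s$ chosen below.

The restriction of $h$ to an affine plane depends only on a section of $K$ of dimension at most three. Quantifier elimination in a fixed number of variables has polynomial complexity (Basu et al., 2006). So almost every line in direction $v$ splits into $(2D)^{O(1)}$ intervals on which a given coordinate of $y$ is $C^1$ with monotone derivative.

By Lemma 2, this derivative at $x_j$ is at most $B=\mathrm{poly}/p$ in absolute value, with probability $1-p$. Subdivide further wherever it crosses a multiple of $\eta$ in $[-2B,2B]$. Each line now has $(2D)^{O(1)}B/\eta$ breakpoints.

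On a line, the supremum of a density is at most its total variation. By regularity, the probability that $[x_j,x_j+rv]$ contains a breakpoint is therefore at most $r\cdot\mathrm{poly}\cdot(2D)^{O(1)}B/\eta$. Outside these events, the difference quotient is within $\eta$ of the derivative.

Apply this to every coordinate, in the directions $v$ and $z^i/|z^i|$, with $\eta=\rho^{-2}$. By the Alexandrov–Mignot theorem, $y$ has a symmetric derivative almost everywhere. Therefore
$$|z^i\cdot(\hat H_j^\top v-\Delta_{\ell_*v}y(x_j)/\ell_*)|\le\mathrm{poly}\cdot\eta|z^i|\le s$$
for all $i$, which gives (1). Scales $s,\ell_*=2^{-O(b)}$ suffice. ∎

## Appendix C: Proofs for Section 6

Lemma 9 needs two tools. We call everything computed so far the *data*.

**Lemma 12 (capture).** *Let $G(x)$ be a randomised vector function, computable from the data with polynomially many queries, with $\mathbb E|G(X)|\le\mathrm{poly}$. Let $\Gamma\succeq\Gamma_0$ and $p=1/\mathrm{poly}$. Using $O(b)$ further shifts and stored directions, we can enlarge $\Gamma$ until $\Pr(|G(X)|_{\Gamma^{-1}}>1)\le p$. Each added term is a multiple of a sampled $GG^\top$, has polynomial norm, and at least doubles $\det\Gamma$.*

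*Proof.* Choose $L_1$ with $\Pr(|G(X)|>L_1)\le p/2$. Let $p'=p/n^2$, and choose $1/p'\ll1/\eta\ll\Lambda$. After $t$ steps we maintain $GG^\top\preceq A_t:=\Gamma/2+2^{-t}L_1^2I$, except with probability $p/2+3tp'$. After $O(b)$ steps, $A_t\preceq\Gamma$, as required.

In one step, reveal the next shift, whose scale we call $\sigma$. Let $X'$ be the part of $X$ now known. Store $u\sim N(0,I)$ and put $\ell=\sigma/\Lambda^2$. For every $j$ and every integer $|r|\le\Lambda$, evaluate $G(X'+r\ell u)$ polynomially many times. Whenever $|G|\le L_1$ and $|G|_{\Gamma^{-1}}^2>\eta$, add $GG^\top/\eta$ to $\Gamma$. Call the result $\Gamma^+$.

For the analysis, use coordinates in which $A_t$ is the identity. Let $W(x)$ be the mean of $GG^\top$, with values that violate either $GG^\top\preceq A_t$ or the bound $L_1$ replaced by zero. Let $\mathsf A$ average over $|r|\le\Lambda$. Lemma 3 and Chebyshev's inequality give, with probability $1-p'$,
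$$\mathsf AW(X)\preceq\eta\Gamma^++\eta A_t.$$

The average of $W$ over any $\Lambda$ consecutive points on the line is at most $3\mathsf AW$ at each of those points. Translating $X$ across such a block changes its density by at most a factor $2$, outside a negligible event. Hence
$$\mathbb E\operatorname{tr}\big(W(X)(\mathsf AW(X)+\eta A_t)^{-1}\big)\le Cn.$$
By Markov's inequality, outside a further event of probability $p'$,
$$GG^\top\preceq(Cn\eta/p')(\Gamma^++2A_t)\preceq A_{t+1}.\qquad∎$$

A *chain* is a sequence $X=c_0,c_1,\dots,c_r$ with $r=O(b)$. Given $c_{i-1}=c$, the point $c_i$ has law $\phi_i\,N(c,\Sigma_i)/\beta_i(c)$. Here $1/\mathrm{poly}\le\phi_i\le2$, $\Sigma_i\preceq\rho^4s^2I$, and $\beta_i$ is the normaliser. We require that, given the data, each $c_i$ has density at most $\rho^9$ times that of $X$.

The *list version* of a chain stores, for each $i$, $q$ lists of $q'$ independent $N(0,\Sigma_i/q)$ vectors. It replaces the Gaussian step by the sum of one uniformly chosen element from each list. A step then has a short description, and it can be drawn by rejection sampling.

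**Lemma 13 (lists).** *Let $\nu$ and $\hat\nu$ be the laws of the endpoints of a chain and of its list version. For suitable $q,q'=b^{O(1)}$, every set $\mathcal U$ independent of the lists satisfies $\mathbb E(\nu-\hat\nu)_+(\mathcal U)\le\nu(\mathcal U)/4+1/\rho$.*

*Proof.* For $F\ge0$, let $\hat F$ be its list average. Two sums that share a fraction $t$ of their elements have correlation $t$. By Gaussian hypercontractivity and Hölder's inequality, the expected product of their values is at most
$$\|F\|_{1+t}^2\le(\mathbb EF)^2(\|F\|_2/\mathbb EF)^{4t}.$$
If the last ratio is at most $2^{q/4}$, averaging over pairs of sums gives $\mathbb E\hat F^2\le(1+1/q')^q(\mathbb EF)^2$. Apply this to $F+\rho^{-20}\|F\|_2$. For suitable $q,q'$ and $\gamma=1/(100r)$, we obtain
$$\|\hat F-\mathbb EF\|_2\le\gamma\,(\mathbb EF+\rho^{-20}\|F\|_2).\tag{8}$$

First normalise the list kernels by the true $\beta_i$. They are then independent and unbiased. Let $\nu_i$ be the density of $c_i$, and let $\psi_i(x)$ be the probability that the true chain ends in $\mathcal U$ from $c_i=x$. Replace the kernels one at a time, applying (8) to $z\mapsto(\nu_{i-1}/\beta_i)(x-z)$. Each replacement costs at most $\gamma\int\psi_i\nu_i+\rho^{-9}=\gamma\nu(\mathcal U)+\rho^{-9}$ in expected variation on $\mathcal U$.

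Using the list normaliser $\hat\beta_i$ loses at most a further fraction $|\hat\beta_i/\beta_i-1|$ at step $i$. Apply Cauchy–Schwarz and (8) to $\phi_i\psi_i$ and $\phi_i$. The expected loss is at most $4\gamma\nu(\mathcal U)+\rho^{-9}$. Sum over $i$. ∎

### Lemma 9

Put $\tau=p/n^5$ and $s_i=n^{2(i-S)+1}s$, where $S=O(P)$ is the least integer with $s_1\le\rho^{-20}s$. Let $a=n^{1/S}$ and $R=\lceil2\log_a(1/\tau)\rceil=O(S)$. Our assumption on $P$ gives $(CR)^S\le n/3$.

For a centre $c$, a covariance $\Sigma\succeq s_{i+1}^2\Gamma^{-1}$ and a tolerance $\lambda\ge1$, define
$$m_{i,\lambda}(c)=\mathbb E\min\Big\{\frac{|\Delta_z\chi(x)|}{\lambda s_i},\frac1\tau\Big\},\qquad x\sim N(c,\Sigma),\quad z\sim N(0,s_i^2\Gamma^{-1}).$$
Translating $x$ by $tz$, for $|t|\le1$, at most doubles its density outside a negligible event.

Enlarging $\Gamma$ changes $m$ to at most $4m+1$. Indeed, the new Gaussian step $z$ is the sum of the two steps $z/2\pm\omega$, and an independent Gaussian $\omega$ can be chosen so that both have the old law.

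The following procedure enlarges $\Gamma$. Its argument $c$ is the random endpoint of a chain.

> **Fix$(i,\lambda,c,\Sigma)$.**
> 1. If $\lambda\ge\rho^8$, return.
> 2. If $i\le1$, extend the chain by $x\sim N(c,\Sigma)$. Repeat $O(\log n)$ times: draw new lists, and apply Lemma 12 to $\nabla\chi/\lambda$ evaluated at the endpoint of the list chain. Return.
> 3. Call Fix$(i-1,\lambda,c,\Sigma)$. Set $\Sigma'=s_{i-1}^2\Gamma^{-1}$ and $B_0=\mathbb R^n$.
> 4. For $l=0,\dots,R-1$, extend the chain to $c'$ with law proportional to $(1_{B_l}+a^{-l})N(c,\Sigma)$. Call Fix$(i-2,\lambda a^l,c',\Sigma')$. Let $B_{l+1}$ contain the points of $B_l$ where an estimate of $m_{i-2,\lambda a^l}$, with covariance $\Sigma'$, now exceeds $2A_{i-2}$.

Here $A_i=3(CR)^i\le n$. The estimates use polynomially many samples from a fixed, previously unused part of the tape. At each point they are accurate to within $1$, except with probability $e^{-n}$. These errors are negligible under all laws below.

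A run sets $\Gamma=\Gamma_0$ and calls Fix$(S,1,X,s_{S+1}^2\Gamma_0^{-1})$. Extension $l$ multiplies the density bound by at most $4a^l$. So every chain point has density at most $4^S\lambda\le\rho^9$ times that of $X$.

*Resources.* There are $O((R+1)^S)$ calls, which fixes $Z$. Each stores $b^{O(1)}$ vectors. The density bound and Lemma 2 give $\mathbb E|\nabla\chi/\lambda|\le\mathrm{poly}$, for list chains as well, so Lemma 12 applies.

Since $\Gamma_0\preceq\Gamma\preceq\mathrm{poly}\cdot I$, only $O(nb)$ terms are ever added. Each is specified by $b^{O(1)}$ bits of indices and is recomputed from four gradients of $h$. Earlier versions of $\Gamma$ are prefixes of this list. Thus recomputing $\Gamma$ and testing membership in $B_l$ involve no recursion.

*Claim.* After a call at level $i$, we have $m_{i,\lambda}(c)\le A_i$, except with probability $\pi_i=(5aR)^i\tau/n^2\le\tau$.

*Case 1.* By Lemma 2, $|\nabla\chi|\le2\rho^6$ throughout the relevant neighbourhood of $X$, except with probability $\mathrm{poly}/\rho$. Also $|z|\le n\rho s_i$ outside a negligible event. The claim follows.

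*Case 2.* Let $\mathcal U=\{|\nabla\chi|_{\Gamma^{-1}}>\lambda\}$, a set that only shrinks. Apply Lemma 13 conditionally on the shifts used in one repetition. Together with Lemma 12, it shows that the repetition divides $\Pr(x\in\mathcal U)$ by $4$, up to an arbitrarily small inverse-polynomial error.

Lemma 2, the density bound and $s_1\le\rho^{-20}\ell$ give $|\Delta_z\chi(x)-z\cdot\nabla\chi(x)|\le s_i$, except with probability $1/\rho$. Outside $\mathcal U$ we have $\mathbb E_z|z\cdot\nabla\chi|\le\lambda s_i$. Markov's inequality over $c$ proves the claim.

*Inductive step.* Let $\beta_l$ be the measure of $B_l$ under $N(c,\Sigma)$. If $\beta_l\le a^{-l}$ but $\beta_{l+1}>a^{-l-1}$, then $c'\in B_{l+1}$ with conditional probability at least $1/(2a)$. So, except with probability $\pi_i$, we have both $m_{i-1,\lambda}(c)\le A:=A_{i-1}$ after step 3 and $\beta_l\le a^{-l}$ for all $l$. Fix such a centre $c$.

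Split the level-$i$ step into $n^4$ equal steps $z\sim N(0,s_{i-2}^2\Gamma^{-1})$, passing through the points $x_t=x+tz$. Let $\omega\sim N(0,\Sigma')$ and $\Theta=\lambda s_{i-1}/\tau$. Define
$$o(x)=\mathbb E_\omega\min\{|\Delta_\omega\chi(x)|,\Theta\}.$$
Then $\mathbb Eo\le A\lambda s_{i-1}$. Call $x$ *pure* if $o(x)\le\Theta/200$. A point is impure with probability at most $200A\tau$. At a pure point, all quantiles of $\chi(x+\omega)$ strictly between levels $0.01$ and $0.99$ lie within $100\,o(x)$ of $\chi(x)$.

We follow these quantiles along the path. Let $Q_\phi(x)$ be their average over the levels $[1/3+\phi,2/3+\phi]$.

*At a pure point*, let $r_1$ be the Kolmogorov distance between the laws of $\chi(x+\omega)$ and $\chi(x+z+\omega)$. Use coordinates in which $\omega$ is standard, so that $z$ has covariance at most $n^{-4}I$. For the nested sets $E_\xi=\{\omega:\chi(x+\omega)>\xi\}$, Taylor's formula gives
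$$r_1\le\sup_\xi|z\cdot\mathbb E\,\omega1_{E_\xi}|+C|z|^2.$$
By Bessel's inequality, the squared distance between two of the vectors $\mathbb E\,\omega1_{E_\xi}$ is at most the difference of the measures of their sets. Sudakov–Fernique comparison with Brownian motion gives $\mathbb E_zr_1\le Cn^{-2}$. Moreover, $r_1\le0.1$ outside a negligible event. For $|\phi|\le0.1$,
$$Q_\phi(x+z)\le Q_{\phi+r_1}(x)\le Q_\phi(x)+600\,r_1\,o(x).\tag{9}$$

*At a point of $B_l\setminus B_{l+1}$*, put $\Theta_l=\lambda a^ls_{i-2}/\tau$ and
$$r_2=\mathbb E_\omega\min\{|\Delta_z\chi(x+\omega)|,\Theta_l\},\qquad r_3=\Pr\nolimits_\omega(|\Delta_z\chi(x+\omega)|>\Theta_l).$$
This point passed its test, and $\Gamma$ has only grown since. Hence $\mathbb E_zr_2\le13A\lambda a^ls_{i-2}$ and $\mathbb E_zr_3\le13A\tau$. Changing a random variable on an event of probability $r_3$ shifts its quantile levels by at most $r_3$. Changing it by $r_2$ in $L^1$ changes its quantile function by at most $r_2$ in $L^1$. Therefore
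$$Q_{\phi-r_3}(x+z)\le Q_\phi(x)+3r_2.\tag{10}$$

Now consider the event that both endpoints are pure, no $x_t$ lies in $B_R$, and the sum of $r_3$ over impure points is at most $0.1$. Its complement has probability at most
$$C(A\tau+n^4\tau^2+n^4A^2\tau^2)\le CA\tau.$$
On this event, apply (9) at pure points and (10) at impure points. The same argument applies to $-\chi$. Since $\sum_{l<R}a^l\beta_l\le R$, the expected absolute change of $\chi$ on the event is at most
$$C\big(n^4\cdot n^{-2}\cdot A\lambda s_{i-1}+n^4RA\lambda s_{i-2}\big)\le CRA\lambda s_i.$$
The complement contributes at most $CA$ to $m_{i,\lambda}(c)$. This proves the claim.

*Conclusion.* At level $S$, the claim and the shift property give $\Pr(|\Delta_{z'}\chi(X)|>ns/\tau)\le Cn\tau$ for $z'\sim N(0,n^2s^2\Gamma^{-1})$. For $|z|_\Gamma\le2s$, write
$$\Delta_z\chi(X)=\Delta_{z'+z}\chi(X)-\Delta_{z'}\chi(X+z).$$
Translating either $z'$ or $X$ by $z$ at most doubles its density outside a negligible event. The lemma follows. ∎

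### Lemma 10

The parallel sum $A:\Gamma'=(A^{-1}+\Gamma'^{-1})^{-1}$ is monotone in $A$ and is at most $\Gamma'$. Monotone iteration from $\Gamma_0$ therefore gives a solution of
$$A=\Gamma_0+k\,\mathbb E[A:\Gamma'].$$
Put $W=A^{-1/2}(A:\Gamma')A^{-1/2}$. Then $0\preceq W\preceq I$ and $\mathbb EW\preceq I/k$. We use two inequalities from Tropp (2012).

By matrix Hoeffding, the average of $k^3$ copies of $W$ is within $1/(2k)$ of its mean, except with probability $2ne^{-k/32}$. On this event, $A\preceq\Gamma_0+k^{-2}\sum_i\Gamma^{(i)}+A/2$. So $A\preceq4\sum_i\Gamma^{(i)}$.

By matrix Chernoff, $J$ copies of $W$ sum to at most $(J/2)I$, except with probability $n(2e/k)^{J/2}$. Since $I-W=A^{1/2}(A+\Gamma')^{-1}A^{1/2}$, we then have $\sum_l\Gamma_l'^{-1}\succeq(J/2)A^{-1}\succeq A^{-1}$. Here $J\ge2$, since the probability bound is vacuous for $J=1$. Take $z_l=\Gamma_l'^{-1}(\sum_{l'}\Gamma_{l'}'^{-1})^{-1}z$. ∎

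### Lemma 11

Fix a basis vector $z=z^i$ and put $g=\Delta_zh$. Note that $|z|\le\rho s$. Take $J=\lceil C_1\log n/\log\log n\rceil$, with $C_1$ a large constant.

*Step 1: high-order differences of $g$ are small.* Fix a scale $\ell$. Given the points and the shifts, runs at this scale are i.i.d. For the analysis, introduce $J$ fresh runs, with directions $w_l,w'_l$. Decompose $z$ by Lemma 10.

Difference operators commute. So $\prod_l\Delta_{w_l}\Delta_{w'_l}g(X)$ is a signed sum of at most $J4^J$ translates of the quantities $\ell\Delta_{z_l}\chi_l$. By Lemma 9 and the shift property, it is at most $\mathrm{poly}\cdot\ell s$ in absolute value, except with probability $p_0=2n(2e/k)^{J/2}$, once $p$ is small enough.

Now let $v_1,\dots,v_{2J}$ have length at most $\ell$ and be independent of the fresh runs and of $\zeta_{Z+1}$. In each factor, write $\Delta_v$ as $\Delta_{w+v}$ minus a translate of $\Delta_w$. The likelihood ratio of the shifted Gaussian directions has second moment at most $e^{2J}$. By Cauchy–Schwarz,
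$$|\Delta_{v_1}\cdots\Delta_{v_{2J}}g(X)|\le\mathrm{poly}\cdot\ell s,$$
except with probability $C^J\sqrt{p_0}$.

*Step 2: reduction to second order.* This is a probabilistic form of Marchaud's inequality. We show by downward induction on $r\ge2$ that, at every scale $\ell\in[s,\rho^4s]$ and for any steps of length at most $\ell$,
$$|\Delta_{v_1}\cdots\Delta_{v_r}g(X)|\le E_r(\ell s+\ell^2\rho^{-3}),\tag{11}$$
except with probability $p_r$.

Let $F_t$ be this difference with all steps multiplied by $2^t$. Apply $\Delta_{2v}=2\Delta_v+\Delta_v^2$ to one factor at a time. It expresses $F_t-2^{-r}F_{t+1}$ through $r$ differences of order $r+1$, with coefficients of total absolute value at most $1$.

Sum these identities with weights $2^{-rt}\le4^{-t}$, up to the scale $\rho^4s$. At that scale, Lemma 2 gives $|F_t|\le\mathrm{poly}\cdot|z|\rho^4s$, which contributes $\mathrm{poly}\cdot\ell^2\rho^{-3}$. There are $O(b)$ scales, so
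$$E_r\le CbE_{r+1}+\mathrm{poly},\qquad p_r\le CbJp_{r+1}.$$
Since $b\le\log^2n$ and $k\ge\log^{100}n$, we obtain $E_2\le\mathrm{poly}$ and $p_2\le n(\log n)^{-10J}$. By the choice of $C_1$, the latter is any desired inverse polynomial.

*Step 3: the probe inequality.* Let $|v|\le L$ and $s\le\ell\le\ell_*$. By (11),
$$\Big|\frac{\Delta_{2\ell v}g(X)}{2\ell}-\frac{\Delta_{\ell v}g(X)}\ell\Big|=\frac{|\Delta_{\ell v}^2g(X)|}{2\ell}\le\mathrm{poly}\cdot s.$$
Summing over dyadic $\ell$ shows that the quotients at the scales $s$ and $\ell_*$ differ by at most $\mathrm{poly}\cdot s$. Lemma 2 and the shift property identify them:
$$\frac{\Delta_{sv}g(X)}s=v\cdot\Delta_zy(X)+O(\mathrm{poly}\cdot s),\qquad\frac{\Delta_{\ell_*v}g(X)}{\ell_*}=z\cdot\frac{\Delta_{\ell_*v}y(X)}{\ell_*}+O\Big(\mathrm{poly}\cdot\frac{|z|^2}{\ell_*}\Big).$$
Since $|z|^2/\ell_*\le s$, definition (2) gives
$$\big|z^i\cdot\big(\hat H_j^\top v-\Delta_{\ell_*v}y(X)/\ell_*\big)\big|\le\mathrm{poly}\cdot s.$$
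The failure probability is an arbitrarily small inverse polynomial, so we may take a union bound over $i$ and $j$. The vectors $z^i/s$ are $\Gamma$-orthonormal, and (1) follows. ∎
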